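\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{obs}[thm]{Observation}

\newcommand{\tb}{\ensuremath{\mathrm{TB}}}
\renewcommand{\L}{\mathrm L}
\newcommand{\R}{\mathrm R}
\newcommand{\cg}[2]{\left\{ #1\mid #2\right\}}
\newcommand{\nil}{\varnothing}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Realizing bidding outcomes by races}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a bidding combinatorial game, a discrete Richman auction decides who
moves next, and a player who must move but cannot loses. Kant, Larsson,
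Rai and Upasany (2024) proved that, for any total budget, each feasible
outcome is the outcome of some game form. We give a short proof, directly
from the rules. The game form is explicit, and its two options are races
in which Left needs two consecutive moves to score a point. The winner
never has to bid more than a dollar.
\end{abstract}

\maketitle

\section{Introduction}
Can a combinatorial game count a player's money? Suppose that Left
(female) and Right (male) bid for each move, with the winning bid paid to
the opponent \cite{LLPU,DP}. The game form records who made the moves,
but not what they cost. Yet Kant, Larsson, Rai and Upasany \cite{KLRU}
show that game forms can detect budgets to the last dollar. They identify
two necessary conditions, together called \emph{feasibility}, on how the
winner depends on the initial budgets, and their Main Theorem says that
every feasible outcome occurs. See \cite{KL} for a survey of the area.

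The proof in \cite{KLRU} follows two neighbouring budgets through a
sequence of threats, each of which forces the dominating player to outbid
everything that the opponent owns. A termination lemma shows that the two
plays eventually have different dominating players, and in the correct
order. The game tree is then built along these plays, in three cases.
The argument rests on earlier theorems of that paper, including the
existence of pure equilibria and the monotonicity of outcomes.

Here we count the dollars one at a time. A single move may be free, but
two moves in a row cost at least a dollar. So we ask Left to make $k$
such double moves. With fewer than $k$ dollars she cannot do it, provided
that Right always bids $0$. With $k$ dollars she can, given enough time,
because Right has to pay for each interruption. This is
Lemma~\ref{lem:race}, and the Main Theorem follows by looking at one more
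auction (Section~\ref{sec:main}). We exhibit a winning strategy from
every initial budget, so no general theorem on bidding games is needed.

Let us point out what is borrowed. The last step, where each player gets
one option and the opening bid is $0$, is the reduction in Claim~1 of the
proof in \cite{KLRU}. Counting the tiebreaker as half a dollar reflects
the ordering of budgets by Develin and Payne \cite[Section~3]{DP}, who
use a different bidding convention. Our use of constant $0$-bids and of a
weight is in the spirit of their treatment of Tug o' War
\cite[Section~4.1]{DP}. Races in which every move scores a point are
familiar examples of bidding games; see for instance \cite{AMSTZ}. What
we add is the race with double moves, whose threshold can be read off
from its definition.

\section{The rules and the outcomes}\label{sec:setup}
We use the conventions of \cite{KLRU}. A game form
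$G=\cg{G^{\mathcal L}}{G^{\mathcal R}}$ is given by its sets of Left and
Right options, and its game tree is finite. We need the literal forms
\[
0=\cg{\nil}{\nil},\qquad 1=\cg{0}{\nil},\qquad -1=\cg{\nil}{0}.
\]
The players share a total budget of $\tb\in\mathbb N_0$ dollars, and one
of them holds a tiebreaking \emph{marker}. When Left has $p$ dollars, the
position is written $(G,\hat p)$ if she holds the marker, and $(G,p)$ if
Right does. The notation $(G,\tilde p)$ covers both cases.

Each move is preceded by an auction, in which both players bid a
nonnegative integer that they can afford. The higher bid wins. A tie is
won by the marker holder, who must then hand over the marker. The holder
may also include the marker in a bid, so that it is handed over whenever
that bid wins. The winner of the auction pays their bid to the opponent
and must move; if they have no option, they lose the game. The loser of
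the auction pays nothing. These rules have an immediate consequence.

\begin{obs}\label{obs:free}
A player who wins an auction with a bid of $0$ holds the marker before
that auction, and does not hold it afterwards.
\end{obs}

We say that a player \emph{wins} a position if they have a pure strategy
that wins against every play of the opponent, and we write
$o(G,\tilde p)=\L$ or $o(G,\tilde p)=\R$ accordingly. Such a player wins
in every equilibrium, so this agrees with perfect play in \cite{KLRU}.
The \emph{outcome} $o(G)$ is the map $\tilde p\mapsto o(G,\tilde p)$.

\begin{defi}[Feasible Outcome \cite{KLRU}]
Let $\L>\R$. A map
$\omega\colon\{0,\ldots,\tb,\hat 0,\ldots,\hat{\tb}\}\to\{\L,\R\}$ is
\emph{feasible} if, whenever $0\le p<\tb$,
\[
\omega(\hat p)\le\omega(\hat{p+1}),\qquad
\omega(p)\le\omega(p+1),\qquad
\omega(\hat p)\le\omega(p+1).
\]
\end{defi}

By the first two inequalities, there are $a,b\in\{0,\ldots,\tb+1\}$ such
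that $\omega(\hat p)=\L$ exactly when $p\ge a$, and $\omega(p)=\L$
exactly when $p\ge b$. The pair $(a,b)$ is the \emph{short form} of
$\omega$. It satisfies
\begin{equation}\label{eq:ab}
b\le a+1.
\end{equation}
Indeed, this is trivial if $a\ge\tb$, and otherwise it follows from the
third inequality with $p=a$.

\section{Can a game count dollars?}\label{sec:main}
We look for a game that Left wins if and only if she has at least $k$
dollars, wherever the marker is. Let us start with $k=0$.

\begin{example}\label{ex:one}
Left wins the game $1$ from every budget, by always bidding $0$. If Right
wins the first auction, he cannot move. If Left wins it, she moves to
$0$, and Right gets the marker by Observation~\ref{obs:free}. Then he
wins the next auction and cannot move. Symmetrically, Right wins $-1$
from every budget, by always bidding $0$.
\end{example}

These two games will serve as finish lines.

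\begin{defi}[Race]\label{def:race}
For $k,j\in\mathbb N_0$, the \emph{race} $Q(k,j)$ is defined as follows.
Let $Q(0,j)=1$ for $j\ge0$, let $Q(k,0)=-1$ for $k\ge1$, and for
$k,j\ge 1$ let
\[
Q(k,j)=\bigl\{\,\cg{Q(k-1,j)}{Q(k,j-1)}\bigm| Q(k,j-1)\,\bigr\}.
\]
\end{defi}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners}]
\node (A) at (0,0) {$Q(k,j)$};
\node[circle] (B) at (-1.7,-1.1) {};
\node (C) at (1.7,-1.1) {$Q(k,j-1)$};
\node (D) at (-3.4,-2.2) {$Q(k-1,j)$};
\node (E) at (0,-2.2) {$Q(k,j-1)$};
\draw[thick] (A)--(B) (A)--(C) (B)--(D) (B)--(E);
\end{tikzpicture}
\caption{One round of a race.}\label{fig:race}
\end{figure}

Thus a race is played in \emph{rounds} of one or two auctions; see
Figure~\ref{fig:race}. If Left wins both auctions of a round, she scores
a point. As soon as Right wins an auction, the round ends and he scores a
point. The race ends in the game $1$ if Left gets $k$ points before Right
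gets $j$, and in the game $-1$ if he gets there first.

\begin{lem}[Race Lemma]\label{lem:race}
Let $\tb,k\in\mathbb N_0$ and $j\ge3\tb$. Whoever holds the marker, Left
wins $(Q(k,j),\tilde p)$ if $p\ge k$, and Right wins it if $p<k$.
\end{lem}

\begin{proof}
By Example~\ref{ex:one}, we may assume that $k\ge1$, and it suffices for
Left to reach the game $1$, or for Right to reach the game $-1$.

Suppose that $p<k$. Right always bids $0$, so that Left never receives a
dollar. By Observation~\ref{obs:free}, she cannot win two consecutive
auctions for free, and so each point costs her at least a dollar. Hence
she cannot score $k$ points, and the race ends in $-1$.

Suppose that $p\ge k$. In each round Left bids $0$ in the first auction
and, if she wins it, $1$ in the second. She pays one dollar for each of
her points and no other money, so she can afford these bids. Let Right's
\emph{weight} be twice his number of dollars, plus $1$ if he holds the
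marker. A round can go in three ways.
\begin{enumerate}[(i)]
\item Left wins both auctions. Right receives the marker and then a
dollar, so his weight rises by $3$.
\item Right wins the first auction. He gives up the marker or at least a
dollar, so his weight drops by at least $1$.
\item Left wins the first auction and Right the second. He receives the
marker and then pays at least a dollar, so his weight drops by at
least~$1$.
\end{enumerate}
His initial weight is at most $2(\tb-k)+1$. If he scored $j$ points while
Left scored fewer than $k$, then, as $k\le p\le\tb$, his weight would be
at most
\[
2(\tb-k)+1+3(k-1)-j\;\le\;3\tb-2-j\;<\;0.
\]
This is impossible, so the race ends in $1$.
\end{proof}

A race ignores the marker. To take the marker into account, we let it
decide which of two races is played.

\begin{thm}[Main Theorem of \cite{KLRU}]\label{thm:main}
For every total budget $\tb\in\mathbb N_0$, every feasible outcome
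$\omega$ is the outcome of a game form. Namely, if $\omega$ has short
form $(a,b)$ and $j\ge 3\tb$, then $o(G)=\omega$ for
\[
G=\cg{Q(a,j)}{Q(b,j)}.
\]
\end{thm}

\begin{proof}
In the position $(G,\tilde p)$, let the player $\omega(\tilde p)$ open
with a bid of $0$. There are four cases.
\begin{enumerate}[(i)]
\item Left holds the marker and $p\ge a$, so Left bids $0$. Either she
moves to $Q(a,j)$ and still has $p\ge a$ dollars, or Right outbids her
and moves to $Q(b,j)$. Then she has at least $a+1\ge b$ dollars, by
\eqref{eq:ab}.
\item Left holds the marker and $p<a$, so Right bids $0$. Left must move
to $Q(a,j)$, where she has at most $p<a$ dollars.
\item Right holds the marker and $p\ge b$, so Left bids $0$. Right must
move to $Q(b,j)$, where Left has at least $p\ge b$ dollars.
\item Right holds the marker and $p<b$, so Right bids $0$. Either he
moves to $Q(b,j)$ and Left still has $p<b$ dollars, or she outbids him
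and moves to $Q(a,j)$. Then she has at most $p-1<b-1\le a$ dollars, by
\eqref{eq:ab}.
\end{enumerate}
In each case, the player $\omega(\tilde p)$ wins the resulting race, by
Lemma~\ref{lem:race}.
\end{proof}

Note that the winner only ever bids $0$ or $1$, and never needs to
include the marker in a bid. Note also that, for given $a$ and $b$, the
total budget enters the construction only through the bound $j\ge3\tb$.
So the same game form has outcome $(a,b)$ for all total budgets
$\tb\le j/3$ for which this short form is feasible.

\section{Further directions}
Counting dollars one at a time makes the proof short, but the games long.
With $j=3\tb$, each of our two races lasts at most $4\tb$ rounds, and so
$G$ is born by day $8\tb+2$. In the construction of \cite{KLRU} the gap
between the two budgets doubles with each auction, which gives birthdays
that are logarithmic in $\tb$. What is the exact least birthday of a game
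form with outcome $(a,b)$? And how does it change if the winner's bids
must stay below a given bound?

\end{document}
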